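# The Effective Sample Size of Network Lasso in High-Dimensional Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Network Lasso trains one model per node of a graph and is meant to imitate an oracle that pools the data of each cluster. We determine how much data it pools when the model dimension $n$ grows and every node holds a bounded number of data points, possibly one or none. We consider linear models with Gaussian features and noise, a fixed number of well-connected clusters, and cluster boundaries of the critical relative size $n^{-1/2}$.

Each cluster has an effective sample size $M^{\rm eff}$, defined by a multicommodity flow problem that does not involve $n$. Suppose the clusters are well separated relative to the noise level $\sigma$, and that $M^{\rm eff}/n$ has a limit above one in each. Then the best tuning for a given cluster yields an error asymptotic to $\sigma\sqrt{n/(M^{\rm eff}-n)}$. This is the error of the oracle with $M^{\rm eff}$ data points. No convex loss of the residual does better while keeping all errors bounded.

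Without noise, exact recovery has a sharp transition at $M^{\rm eff}=n$. For two clusters, no convex edge penalty improves this threshold in the worst case. In a two-block stochastic block model with one data point per node and far more nodes than dimensions, $M^{\rm eff}\sim(\pi/8)(p_{\rm in}/p_{\rm out})^2$, which does not grow with the network.

## 1 Introduction

Phones, wearables and sensors produce many small local datasets. Often a known graph indicates which of them are likely to be similar. Federated learning (FL) can use this graph to train a tailored model for every node, even if no node has enough data to train a model alone.

SarcheshmehPour, Tian, Zhang and Jung [1] do this by generalized total variation (GTV) minimization, whose best-known instance is the network Lasso (nLasso) [3]. Their benchmark is an oracle that knows the clusters of the graph and pools the data in each. They bound the deviation from this oracle when every local loss is strongly convex. For linear regression, this requires each training node to hold at least $n$ data points.

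Pooling matters most in the opposite situation, where local datasets are much smaller than the model. We ask how far nLasso is from the oracle there. Under the assumptions of Section 4, a single number per cluster gives the exact answer.

### 1.1 Related Work

The analyses in [1, 2, 4] give sufficient conditions for accurate estimation in terms of network flows. Wang, Zhao and Lin [5] obtain oracle rates under a condition on the graph, with local sample sizes that exceed the dimension. These results are upper bounds and do not locate the point where pooling breaks down.

Duan and Wang [6] study the related estimator that shrinks all tasks towards a common centre. Tian, Li and Avella Medina [7] show that such estimators suffer a dimension-dependent bias from contaminated tasks. On the star graph behind these estimators, eliminating the local models is known to produce a Huber loss. Our Lemma 2 performs an approximate elimination on general well-connected graphs, for nodes with very little data.

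Schnoor, Tiomoko and Jung [8] give a large-dimensional analysis of least-squares GTV minimization. With a quadratic penalty, the least-squares estimate is linear in the labels, so random matrix theory applies directly. The nLasso estimate has no such closed form.

Our statements are modelled on the exact noise sensitivities and phase transitions of compressed sensing [9, 10, 11] and on the asymptotics of robust regression [12]. We use the convex Gaussian min-max theorem [13, 14, 15, 16]. It does not apply directly, because the nLasso design matrix is block diagonal with one block per node. Its extension to several blocks [17] loses a factor exponential in their number. The main step of our proof removes this obstacle.

### 1.2 Contribution

All results below assume Gaussian data, well-connected clusters and a boundary of critical size (Assumptions 1–3).

- We define the effective sample size of a cluster and show that it determines the error of optimally tuned nLasso for well-separated clusters (Theorem 1). The lower bound covers every convex loss of the residual.
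- We obtain the sharp threshold for exact recovery. For two clusters, the Euclidean norm has the best worst-case threshold among convex penalties (Theorem 2).
- We evaluate both results for the stochastic block model (SBM) that [1] studies by simulation (Corollary 1).

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $(x)_+=\max\{x,0\}$. Limits are taken as $n\to\infty$, and "whp" means with probability tending to one. We write $x\asymp y$ if $x=O(y)$ and $y=O(x)$. The symbol $\chi_j$ denotes the norm of a standard Gaussian vector in $\mathbb R^j$.

## 2 Problem Formulation

The empirical graph $\mathcal G=(\mathcal V,\mathcal E)$ has edge weights $A_{ij}>0$. Its nodes form clusters $\mathcal C_1,\dots,\mathcal C_k$ of sizes $N_1,\dots,N_k$, which the estimator does not know. We scale the weights so that the edges from any node into its own cluster have total weight at most one.

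Let $b_i$ be the weight of the edges from node $i$ into other clusters, and let $B=\sum_i b_i$. For disjoint node sets, $A(S,S')$ is the weight of the edges between them. For a vector-valued map $\delta$ on $\mathcal C_l$, put
$$\mathrm{TV}_l(\delta)=\sum_{\{i,j\}\in\mathcal E,\ i,j\in\mathcal C_l}A_{ij}\|\delta^{(i)}-\delta^{(j)}\|.$$

### 2.1 Networked Models

There are $M$ data points, of which $M_l$ lie in $\mathcal C_l$. Data point $r$ is held by node $i(r)$ and satisfies
$$y_r=\langle x_r,\bar w^{(l)}\rangle+\sigma\varepsilon_r\qquad\text{if } i(r)\in\mathcal C_l. \tag{1}$$
The true weight vectors $\bar w^{(1)},\dots,\bar w^{(k)}\in\mathbb R^n$ are distinct. For $\sigma>0$, we measure the error of an estimate $\hat w$ on cluster $l$ by
$$\mathrm{err}_l=\frac1{\sigma N_l}\sum_{i\in\mathcal C_l}\|\hat w^{(i)}-\bar w^{(l)}\|.$$
The oracle runs least squares on each cluster. For Gaussian data with $\liminf M_l/n>1$, it has
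$$\mathrm{err}_l^2=\frac{n}{M_l-n}+o(1)\quad\text{whp}. \tag{2}$$

### 2.2 Generalized Total Variation Minimization

For a loss $\ell$, a penalty $\phi$ and a parameter $\lambda>0$, GTV minimization solves
$$\min_w\ \sum_r\ell\big(y_r-\langle x_r,w^{(i(r))}\rangle\big)+\lambda\sum_{\{i,j\}\in\mathcal E}A_{ij}\,\phi(w^{(i)}-w^{(j)}). \tag{3}$$
For noiseless data we use the constrained version
$$\min_w\ \sum_{\{i,j\}\in\mathcal E}A_{ij}\,\phi(w^{(i)}-w^{(j)})\quad\text{subject to }\langle x_r,w^{(i(r))}\rangle=y_r\text{ for all }r. \tag{4}$$
Unless stated otherwise, $\phi=\|\cdot\|$, which is nLasso.

## 3 The Effective Sample Size

Two quantities enter the definition. The first is the pull that the boundary exerts on a cluster,
$$f_l=\sum_{l'\ne l}A(\mathcal C_l,\mathcal C_{l'})\frac{\bar w^{(l)}-\bar w^{(l')}}{\|\bar w^{(l)}-\bar w^{(l')}\|},\qquad F_l=\|f_l\|.$$
For two clusters, $F_1=F_2$ is the total weight of the boundary.

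The second describes how strongly the data can resist this pull. Give each data point in $\mathcal C_l$ its own commodity. Let $\Lambda_l\subset\mathbb R^{M_l}$ consist of the vectors $z$ for which there are simultaneous flows inside $\mathcal C_l$ with the following properties:

- Commodity $r$ sends $z_r$ units from node $i(r)$ and spreads them evenly over $\mathcal C_l$.
- On each edge $e$, the vector of all commodities has Euclidean norm at most $A_e$.

**Definition 1.** With $g\sim\mathcal N(0,I_{M_l})$, the effective sample size of $\mathcal C_l$ is
$$M_l^{\rm eff}=\mathbb E\max_{z\in\Lambda_l}\frac{\langle g,z\rangle^2}{\|z\|^2+F_l^2}. \tag{5}$$
If $z_*$ is the maximizer with $\langle g,z_*\rangle>0$, we also put
$$s(g)=\frac{\langle g,z_*\rangle}{\|z_*\|^2+F_l^2},\qquad s_l=\mathbb E\,s(g).$$

The intuition is as follows. In the optimality conditions of (3), data point $r$ injects a multiple of $x_r$ into the graph. The features at nearby nodes are almost orthogonal, so they cannot cancel and travel like different commodities.

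By duality, the support function of $\Lambda_l$ is the norm
$$\Phi_l(t)=\min\Big\{\mathrm{TV}_l(\zeta):\ \zeta:\mathcal C_l\to\mathbb R^{M_l},\ \ \zeta_r^{(i(r))}-\bar\zeta_r=t_r\text{ for all }r\Big\}, \tag{6}$$
where $\bar\zeta$ is the average of $\zeta$ over $\mathcal C_l$. Rescaling one coordinate of $\zeta$ shows that $\Phi_l$ is nondecreasing in each $|t_r|$. Supporting coordinate $r$ on node $i(r)$ alone shows that
$$\Phi_l(t)\le2\|t\|_1,\qquad\text{hence}\qquad\Lambda_l\subseteq[-2,2]^{M_l}. \tag{7}$$
In particular,
$$M_l^{\rm eff}\le\min\{M_l,\ 4(M_l/F_l)^2\}. \tag{8}$$

## 4 Statistical Aspects

We consider a sequence of problems with $n\to\infty$ and $k$ fixed. The graph, the locations $i(r)$, the true weight vectors and $\sigma$ are deterministic and may depend on $n$.

**Assumption 1 (Data).** Each node holds at most $m$ data points, with $m$ fixed. The features $x_r\sim\mathcal N(0,I_n)$ and the noise variables $\varepsilon_r\sim\mathcal N(0,1)$ are independent. Moreover, $n=O(M)$ and $M_l\asymp M$ for all $l$.

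**Assumption 2 (Well-Connected Clusters).** There are a constant $\theta<1$ and a sequence $\psi>0$ with $n\psi^2/\log(e+M\psi^2)\to\infty$ such that every $S\subset\mathcal C_l$ with $|S|\le N_l/2$ satisfies
$$A(S,\mathcal C_l\setminus S)\ge\psi|S|,\qquad\sum_{i\in S}b_i\le\theta\,A(S,\mathcal C_l\setminus S). \tag{9}$$

The second inequality is a cut version of the flow conditions used in [1, 2]. The first permits sparse graphs and vanishing expansion. When $M\asymp n$, it only asks that $\psi\sqrt n\to\infty$.

**Assumption 3 (Critical Boundary).** We have $B=O(M/\sqrt n)$. For all $l$, we have $F_l\asymp M/\sqrt n$ and $M_l^{\rm eff}/n\to\gamma_l$.

By (8), the limits $\gamma_l$ are finite and always exist along subsequences. A pull of larger order would force $M_l^{\rm eff}=o(n)$.

**Theorem 1 (Estimation error).** *Let Assumptions 1–3 hold, with $\sigma>0$ and $\min_{l\ne l'}\|\bar w^{(l)}-\bar w^{(l')}\|/\sigma\to\infty$. Fix a cluster $l$.*

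*(a) Let $\lambda>0$, and let $\ell:\mathbb R\to[0,\infty)$ be convex with $\ell(0)=0$. Both are deterministic and may depend on $n$. Fix $R<\infty$ and $q\ge0$ with $q^2(\gamma_l-1)<1$. Then whp no solution of (3) satisfies both $\mathrm{err}_l\le q$ and $\max_{l'}\mathrm{err}_{l'}\le R$.*

*(b) Suppose that $\gamma_{l'}>1$ for all $l'$. Let $\ell(u)=u^2/2$, and let $\lambda>0$ satisfy*
$$\frac{\lambda}{\sigma\sqrt n}=s_l\sqrt{1-1/\gamma_l}+o(1).$$
*Then whp every solution of (3) satisfies $\max_{l'}\mathrm{err}_{l'}=O(1)$ and*
$$\mathrm{err}_l^2=\frac{n}{M_l^{\rm eff}-n}+o(1). \tag{10}$$

Equation (10) is the oracle formula (2) with $M_l$ replaced by $M_l^{\rm eff}$. By part (a), neither another tuning nor another convex loss recovers the lost data points. If some $\gamma_l\le1$, part (a) shows that the largest error diverges for every such choice.

**Theorem 2 (Exact recovery).** *Let Assumptions 1–3 hold, with $\sigma=0$.*

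*(a) If every $\gamma_l>1$, then whp the true weights are the unique solution of (4).*

*(b) If some $\gamma_l<1$, then whp the true weights do not solve (4).*

*(c) Let $k=2$ and $\gamma_l<1$ for some $l$. Let $\phi:\mathbb R^n\to[0,\infty)$ be any deterministic convex even function with $\phi(0)=0$ and $\phi\not\equiv0$. Then there are true weight vectors that whp do not solve (4) with penalty $\phi$.*

## 5 The Stochastic Block Model

Consider two clusters of $N$ nodes each. Edges of equal weight appear independently, with probability $p_{\rm in}$ inside clusters and $p_{\rm out}$ between them. Fix $\rho\in(0,1]$. In each cluster, $\lfloor\rho N\rfloor$ nodes hold $m$ data points each. The data are Gaussian as in Assumption 1 and independent of the graph and the training nodes.

**Corollary 1.** *Suppose that*
$$\frac{p_{\rm in}N}{\log N}\to\infty,\qquad\log N=o(n),\qquad\frac Nn\to\alpha\in(0,\infty],\qquad\frac{\sqrt n\,p_{\rm out}}{p_{\rm in}}\to\beta\in(0,\infty).$$
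*Then whp the graph satisfies Assumptions 2 and 3, with $\gamma_1=\gamma_2=\gamma$. If $\alpha=\infty$, then*
$$\gamma=\frac1{\beta^2}\Big(\rho(1-\rho)\,\mathbb E\chi_m+\frac{\rho^2}2\,\mathbb E\chi_{2m}\Big)^2. \tag{11}$$
*If $\alpha<\infty$, then*
$$\gamma=\alpha\max_{s\ge0}\Big\{\inf_{t}\Big[\rho\,\mathbb E\|G-t(G)\|^2+s\,\mathbb E\sqrt{\|T\|^2+\|T'\|^2}\Big]-\alpha\beta^2s^2\Big\}. \tag{12}$$
*Here $G\sim\mathcal N(0,I_m)$, and $t$ ranges over measurable maps $\mathbb R^m\to\mathbb R^m$. The vector $T$ equals $t(G)$ with probability $\rho$ and zero otherwise, and $T'$ is an independent copy of $T$.*

For $m=\rho=1$ and $\alpha=\infty$, equation (11) reads
$$M^{\rm eff}\sim\frac\pi8\Big(\frac{p_{\rm in}}{p_{\rm out}}\Big)^2.$$
Exact recovery therefore has its threshold at $p_{\rm out}/p_{\rm in}=\sqrt{\pi/(8n)}$. In this regime the oracle error tends to zero, while the error of nLasso for well-separated clusters does not. Additional nodes bring more data, but they bring boundary edges in the same proportion.

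## 6 Conclusion

In the setting studied here, optimally tuned nLasso behaves like the cluster oracle with $M^{\rm eff}$ data points. This number is determined by flows inside the cluster and by the pull of its boundary. It can be far smaller than the amount of data available.

The theorems do not cover clusters whose internal cuts are as sparse as their boundary, such as the two halves of a lattice. They also leave open the exact error at bounded separation. Gaussian features are needed mainly in Step 3 below, since Steps 1 and 2 use only bounds on singular values.

## A Proof of Theorems 1 and 2

Steps 1 and 2 eliminate the variation of the weights inside each cluster. Step 3 reduces what remains to a function of one real variable. Step 4 locates its minimum.

### Rescaling

For $\sigma>0$ and $i\in\mathcal C_l$, write
$$w^{(i)}=\bar w^{(l)}+\sigma\big(a_l+\delta^{(i)}/\sqrt n\big).$$
This representation is unique if $\delta$ is *centred*, meaning that it has average zero on each cluster. When working in one cluster, we write $X$ for its $M_l\times n$ feature matrix and $\varepsilon$ for its noise vector.

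Put $\tilde\ell(u)=\sqrt n\,\ell(\sigma u)/(\lambda\sigma)$ and $u(a)=\varsigma\varepsilon-Xa$, with $\varsigma=1$. Define
$$L_l(a,\delta)=\sum_r\tilde\ell\Big(u_r(a)-\frac{\langle x_r,\delta^{(i(r))}\rangle}{\sqrt n}\Big)+\mathrm{TV}_l(\delta)+\sqrt n\langle f_l,a\rangle,$$
$$H_l(a)=\min_t\Big\{\sum_r\tilde\ell\big(u_r(a)-t_r\big)+\Phi_l(t)\Big\}+\sqrt n\langle f_l,a\rangle.$$
For Theorem 2 we use the same definitions with $\varsigma=0$, and with $\tilde\ell$ equal to zero at $0$ and $+\infty$ elsewhere.

Let $J$ be the objective of (3), minus the penalty term of the true weights, multiplied by $\sqrt n/(\lambda\sigma)$. On the boundary edges, use the triangle inequality and
$$0\le\|d+h\|-\|d\|-\frac{\langle d,h\rangle}{\|d\|}\le\frac{\|h\|^2}{2\|d\|}.$$
Since $\sqrt nB=O(M)$ and the separation diverges, we obtain
$$\Big|J-\sum_lL_l(a_l,\delta)\Big|\le\sum_ib_i\|\delta^{(i)}\|+o(M) \tag{13}$$
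whenever $\max_l\|a_l\|\le R$, for fixed $R$. Also, whp $\|X\|_{\rm op}$ and $\|\varepsilon\|$ are $O(\sqrt M)$. Hence $\|u(a)\|=O(\sqrt M)$ for all $\|a\|\le R$.

We need two consequences of (9). For scalar functions, summing (9) over the level sets on each side of a median bounds the total deviation from the median by $\mathrm{TV}_l/\psi$. Passing to the mean costs a factor two. Averaging over Gaussian projections then gives, for centred vector-valued $\delta$,
$$\sum_{i\in\mathcal C_l}\|\delta^{(i)}\|\le2\,\mathrm{TV}_l(\delta)/\psi. \tag{14}$$

If $K\ge4\mathrm{TV}_l(\delta)/(\psi N_l)$, at most half the nodes have $\|\delta^{(i)}\|>K$. Summing the second inequality of (9) over level sets gives
$$\sum_{i\in\mathcal C_l}b_i\|\delta^{(i)}\|\le KB+\theta\,\mathrm{TV}_l\big((\|\delta\|-K)_+\big). \tag{15}$$
Take the smallest such $K$, and note that $B/(\psi N_l)=O(1/(\psi\sqrt n))=o(1)$. This yields
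$$\sum_{i\in\mathcal C_l}b_i\|\delta^{(i)}\|\le(\theta+o(1))\,\mathrm{TV}_l(\delta). \tag{16}$$

### Step 1. Replacing the features by orthonormal vectors

When $M_l>n$, the features cannot all be orthogonal. The next lemma shows that on a bounded ball they behave as if they were, up to nonlinear maps that barely stretch distances. Its hypothesis is the restricted isometry property [19].

**Lemma 1.** *Let $Z\in\mathbb R^{M_l\times n}$, $0<\eta\le1/4$ and $K>0$. Let $p$ be an integer with $16K^2/\eta^2<p\le M_l$. Suppose every submatrix $Z_S$ with at most $p$ rows has all its $|S|$ singular values in $[1-\eta,1+\eta]$.*

*Then there are $(1+2\eta)$-Lipschitz maps $P$ and $Q$, defined on the balls of radius $K$ in $\mathbb R^n$ and $\mathbb R^{M_l}$ respectively, that vanish at zero and satisfy*
$$\|P(\delta)-Z\delta\|_\infty\le\eta,\qquad\|ZQ(\zeta)-\zeta\|_\infty\le2\eta.$$

*Proof.* Suppose $\|\delta\|\le2K$ and $\|\zeta\|\le K$. Then fewer than $p$ entries of $Z\delta-\zeta$ exceed $\eta$ in absolute value. Otherwise a set $S$ of $p$ such entries would give
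$$4K<\eta\sqrt p\le\|Z_S\delta-\zeta_S\|\le3.5K.$$

Let $\mathrm{soft}$ denote entrywise soft thresholding at level $\eta$, and put $P(\delta)=\mathrm{soft}(Z\delta)$. This map is continuous and piecewise affine. Its linear parts have the form $Z_S$ with $|S|<p$, so it is $(1+\eta)$-Lipschitz.

Put $\mu=4K/\eta$ and
$$Q(\zeta)=\arg\min_\delta\ \|\delta\|^2+\mu\|\mathrm{soft}(Z\delta-\zeta)\|^2.$$
This map is continuous, and $Q(0)=0$. The minimizer satisfies
$$\delta=-\mu Z^T\mathrm{soft}(Z\delta-\zeta). \tag{17}$$
Thus $Q$ agrees at each point with one of finitely many affine maps, indexed by the support $S$ and the signs of $\mathrm{soft}(Z\delta-\zeta)$. The linear part is $\mu(I+\mu Z_S^TZ_S)^{-1}Z_S^T$. Wherever $\|Q(\zeta)\|\le2K$, we have $|S|<p$, and this matrix has norm at most $1/(1-\eta)\le4/3$.

Follow a ray from zero in the ball of radius $K$. At a first point with $\|Q\|=2K$, the preceding bound would give $\|Q\|\le4K/3$. So there is no such point, and $Q$ is $1/(1-\eta)$-Lipschitz on the whole ball. Finally, (17) gives
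$$\|\mathrm{soft}(ZQ(\zeta)-\zeta)\|\le\frac{\|Q(\zeta)\|}{\mu(1-\eta)}\le\eta,$$
which proves the last claim. ∎

We apply the lemma with
$$Z=X/\sqrt n,\qquad K=\frac1{\eta\psi},\qquad p=\lceil17K^2/\eta^2\rceil.$$
The singular values of a $p\times n$ standard Gaussian matrix lie within $\sqrt p+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ [18]. By Assumption 2, we can let $\eta\to0$ so slowly that $p\log(eM_l/p)=o(\eta^2n)$ and $p=o(\eta^2n)$. A union bound then verifies the hypothesis of Lemma 1 whp. Moreover $K=o(\sqrt n)$, so $KB$ and $K\sqrt M$ are $o(M)$.

### Step 2. Eliminating the variation inside a cluster

**Lemma 2.** *Fix $R$ and $C_0$. Whp, the following hold for all $\|a\|\le R$, with error terms that do not depend on $a$ or $\tilde\ell$.*

*(i) Every centred $\delta$ with $\mathrm{TV}_l(\delta)\le C_0M$ satisfies*
$$H_l(a)\le L_l(a,\delta)-\sum_{i\in\mathcal C_l}b_i\|\delta^{(i)}\|+o(M).$$

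*(ii) There is a $\delta$ with $L_l(a,\delta)\le H_l(a)+o(M)$. It satisfies $\mathrm{TV}_l(\delta)=O(M)$ and $\sum_{i\in\mathcal C_l}b_i\|\delta^{(i)}\|=o(M)$, and its average has norm $o(\sqrt n)$.*

*Proof.* Define the radial fold
$$\pi(v)=v\,\min\{1,(K/\|v\|-1)_+\},\qquad\pi(0)=0.$$
It is 1-Lipschitz, equals the identity for $\|v\|\le K/2$, and vanishes for $\|v\|\ge K$. Splitting a segment into its parts inside and outside the ball of radius $K$ gives
$$\|\pi(v)-\pi(v')\|+\big|(\|v\|-K)_+-(\|v'\|-K)_+\big|\le\|v-v'\|. \tag{18}$$

*(i)* Let $\mathcal B$ be the set of data points with $\|\delta^{(i(r))}\|>K/2$. By (14), $|\mathcal B|=O(M/(\psi K))=O(\eta M)$. Let $\zeta^{(i)}$ be $P(\pi(\delta^{(i)}))$ with its coordinates in $\mathcal B$ set to zero.

Inequality (15) applies to our $K$ for large $n$, since $M=O(N_l)$. Together with Lemma 1 and (18), it gives
$$\mathrm{TV}_l(\zeta)\le(1+2\eta)\Big[\mathrm{TV}_l(\delta)-\mathrm{TV}_l\big((\|\delta\|-K)_+\big)\Big]\le\mathrm{TV}_l(\delta)-\sum_{i\in\mathcal C_l}b_i\|\delta^{(i)}\|+o(M).$$

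Choose $t_r=\langle x_r,\delta^{(i(r))}\rangle/\sqrt n$ outside $\mathcal B$, and $t_r=u_r(a)$ on $\mathcal B$. The loss at $t$ is at most the loss at $\delta$. The $\ell_1$ distance from $t$ to $(\zeta_r^{(i(r))}-\bar\zeta_r)_r$ is at most
$$\eta M+K\sqrt M+\sqrt{|\mathcal B|}\,\|u(a)\|=o(M).$$
By (6) and (7), $\Phi_l(t)\le\mathrm{TV}_l(\zeta)+o(M)$. This proves (i).

*(ii)* Take a minimizer $t$ in the definition of $H_l(a)$. We may assume that each $t_r$ lies between $0$ and $u_r(a)$, because moving it into this interval increases neither the loss nor $\Phi_l$. Then $\|t\|=O(\sqrt M)$ and $\Phi_l(t)=O(M)$.

Let $\zeta$ be a centred minimizer in (6), and put $\delta_0^{(i)}=Q(\pi(\zeta^{(i)}))$. Then
$$\|\delta_0^{(i)}\|\le K,\qquad\mathrm{TV}_l(\delta_0)\le(1+2\eta)\Phi_l(t).$$
Consider the discrepancies $e_r=t_r-\langle x_r,\delta_0^{(i(r))}\rangle/\sqrt n$. They satisfy $|e_r|\le2\eta$ if $\|\zeta^{(i(r))}\|\le K/2$, and $|e_r|\le2\eta+|t_r|$ otherwise. By (14), the second case occurs for $O(\eta M)$ indices. Hence $\|e\|_1=o(M)$.

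At each node, add to $\delta_0^{(i)}$ the shortest vector that removes the discrepancies of its at most $m$ data points. The singular value bound shows that the norms of these corrections sum to at most $2\|e\|_1$. Every node has internal weight at most one, and $b_i\le1$ by (9). The corrected map therefore has all the stated properties. ∎

**Consequence for Theorem 1.** Consider any minimizer $(\hat a,\hat\delta)$ of $J$ over centred $\delta$ and $\max_l\|a_l\|\le R$. We claim that whp, for all $l$,
$$H_l(\hat a_l)\le\min_{\|a\|\le R}H_l(a)+o(M),\qquad\mathrm{err}_l=\|\hat a_l\|+o(1). \tag{19}$$

By (7), each $H_l$ is $O(M)$-Lipschitz. We can thus shrink the radius by $o(1)$, at cost $o(M)$, to absorb the average of $\delta$ in Lemma 2(ii). With (13), this gives
$$J(\hat a,\hat\delta)\le\sum_l\min_{\|a\|\le R}H_l(a)+o(M)=O(M).$$
Equations (13) and (16) now imply $\mathrm{TV}_l(\hat\delta)=O(M)$. Lemma 2(i) and (13) then give $J(\hat a,\hat\delta)\ge\sum_lH_l(\hat a_l)-o(M)$, which proves the first claim. The second follows from (14), since $M/(\psi\sqrt nN_l)\to0$.

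### Step 3. Reduction to one variable

We use the following form of the Gaussian min-max theorem [13, 15, 16]. Let $X$, $g$ and $\xi$ have independent standard Gaussian entries. Let $\Theta$ be continuous on a product of two compact sets, and put
$$V=\min_a\max_z\ z^TXa+\Theta(a,z),$$
$$V'=\min_a\max_z\ \|a\|\langle g,z\rangle+\|z\|\langle\xi,a\rangle+\Theta(a,z).$$
Then $\Pr(V<c)\le2\Pr(V'\le c)$ for every $c$. If both sets are convex and $\Theta$ is convex-concave, then also $\Pr(V>c)\le2\Pr(V'\ge c)$.

By convex duality,
$$H_l(a)=\max_{z\in\Lambda_l}\big\{\langle z,\varsigma\varepsilon-Xa\rangle-\omega(z)\big\}+\sqrt n\langle f_l,a\rangle,\qquad\omega(z)=\sum_r\tilde\ell^*(z_r),$$
where $\tilde\ell^*$ is the convex conjugate. We may assume that $\omega$ is finite, and hence continuous. Otherwise add $u^2/n$ to $\tilde\ell(u)$, which changes $H_l$ by $O(M/n)$ on the ball of radius $R$.

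Put $\nu(z)=\sqrt{\|z\|^2+F_l^2}$ and $\tau(q)=\sqrt{\varsigma^2+q^2}$. Define
$$D_g(q)=\max_{z\in\Lambda_l}\big\{\tau(q)\langle g,z\rangle-\omega(z)-q\sqrt n\,\nu(z)\big\},\qquad D(q)=\mathbb E\,D_g(q).$$
For $q\le R$, the function $D_g(q)$ is $O(\sqrt M)$-Lipschitz in $g$, by (7). It is also whp $O(M)$-Lipschitz in $q$. Gaussian concentration and a grid therefore give $D_g=D+o(M)$ uniformly on $[0,R]$, whp. The same holds with $qg+\varsigma\varepsilon$ in place of $\tau(q)g$, since these have the same law for each $q$.

**Lemma 3.** *For a fixed nonempty closed set $I\subseteq[0,R]$, whp*
$$\min_{\|a\|\in I}H_l(a)\ge\min_{q\in I}D(q)-o(M),\qquad\min_{\|a\|\le R}H_l(a)\le\min_{q\le R}D(q)+o(M).$$

*Proof.* Condition on $\varepsilon$ and apply the min-max theorem to $-X$. The auxiliary objective is
$$\big\langle\|a\|g+\varsigma\varepsilon,\,z\big\rangle-\omega(z)+\big\langle\|z\|\xi+\sqrt nf_l,\ a\big\rangle.$$
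Whp, $\|\xi\|=(1+o(1))\sqrt n$ and $\langle\xi,f_l/F_l\rangle=o(\sqrt n)$. Hence the vector $\|z\|\xi+\sqrt nf_l$ has norm $\sqrt n\,\nu(z)+o(M)$, uniformly on $\Lambda_l$. Cauchy–Schwarz gives the first inequality.

For the second, fix a minimizer $q$ of $D$ on $[0,R]$. Let $\xi_0$ be the unit vector along the part of $\xi$ orthogonal to $f_l$. Consider $a=-c_1\xi_0-c_2f_l/F_l$, where $c_1,c_2\ge0$ and $c_1^2+c_2^2=q^2$. Up to $o(M)$, the auxiliary objective becomes
$$\langle qg+\varsigma\varepsilon,z\rangle-\omega(z)-\sqrt n\,(c_1\|z\|+c_2F_l).$$
This decreases in $c_2$, so the constraint may be relaxed to $c_1^2+c_2^2\le q^2$. It is linear in $(c_1,c_2)$ and concave in $z$, so the minimum and the maximum may be exchanged. The resulting value is $D(q)+o(M)$. ∎

### Step 4. Locating the minimum

Let $\Gamma=\max_{z\in\Lambda_l}\langle g,z\rangle/\nu(z)$. The projection of $(g,0)$ onto the closed convex cone $\{s(z,F_l):s\ge0,\ z\in\Lambda_l\}$ is $s(g)(z_*,F_l)$, and its norm is $\Gamma$. Projections are 1-Lipschitz, so $\Gamma$ and $s(g)F_l$ have variance at most one.

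Since $\mathbb E\Gamma^2=M_l^{\rm eff}$ and $\sqrt n=O(F_l)$, we obtain whp
$$\Gamma/\sqrt n=\sqrt{\gamma_l}+o(1),\qquad s(g)=s_l+o(1),\qquad s_l\le\mathbb E\Gamma/F_l=O(1). \tag{20}$$
Below, $c$ denotes positive constants. We repeatedly use $\nu(z)\ge F_l$ and $F_l\sqrt n\asymp M$.

**Proof of Theorem 1(a).** Choose $q'>q$ with $q'^2(\gamma_l-1)<1$, and enlarge $R$ so that $R\ge q'$. For $q_1\le q$, convexity of $\tau$ gives
$$D_g(q')-D_g(q_1)\le(q'-q_1)\max_{z\in\Lambda_l}\ \nu(z)\Big(\frac{q'\,\Gamma}{\tau(q')}-\sqrt n\Big).$$
By (20), the last factor is whp at most $-c\sqrt n$. Hence $D(q')\le\min_{[0,q]}D-cM$.

Suppose a solution of (3) had $\mathrm{err}_l\le q$ and all errors at most $R$. Then $\|\hat a_l\|\le q$ and $\max_{l'}\|\hat a_{l'}\|\le R$, so (19) would apply. This contradicts Lemma 3 with $I=[0,q]$. ∎

**Proof of Theorem 1(b).** Here $\omega(z)=\kappa\|z\|^2/2$, with $\kappa=\lambda/(\sigma\sqrt n)$. Put
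$$q_*=(\Gamma^2/n-1)^{-1/2},\qquad\tau_*=\tau(q_*),\qquad\kappa_*=s(g)/\tau_*,$$
so that $q_*/\tau_*=\sqrt n/\Gamma$. By (20), whp $q_*=(\gamma_l-1)^{-1/2}+o(1)$ and $\kappa_*=\kappa+o(1)$. Replacing $\kappa$ by $\kappa_*$ changes $D_g$ by $o(M)$, so we make this replacement.

The point $z_*$ maximizes the concave function $\langle g,z\rangle-\Gamma\nu(z)$ over $\Lambda_l$. Since $\Gamma/\nu(z_*)=s(g)$, the vector $g-s(g)z_*$ lies in the normal cone of $\Lambda_l$ at $z_*$. The gradient at $z_*$ of the objective defining $D_g(q_*)$ is
$$\tau_*g-\Big(\frac1{\tau_*}+\frac{q_*^2}{\tau_*}\Big)s(g)z_*=\tau_*\big(g-s(g)z_*\big).$$
Thus $z_*$ attains $D_g(q_*)$. Using $z_*$ as a candidate at any other $q$ gives
$$D_g(q)-D_g(q_*)\ge\nu(z_*)\,\Gamma\,\big[\tau(q)-\tau(q_*)-\tau'(q_*)(q-q_*)\big].$$
The function $\tau$ is strictly convex, and $\nu(z_*)\Gamma\ge cM$. Hence, outside any fixed neighbourhood of $(\gamma_l-1)^{-1/2}$, the function $D$ exceeds its minimum by $cM$. For large fixed $R$, Lemma 3 and (19) give (10) for every constrained minimizer.

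It remains to remove the constraint. In any cluster $l'$, testing with its own $z_*$ gives
$$D_g(q)\ge qF_{l'}(\Gamma-\sqrt n)-2\kappa M\ge(cq-2\kappa)M\quad\text{whp},$$
while $D(0)\le2M$. Since $\kappa=O(1)$, a large fixed $R$ ensures that no constrained minimizer has $\|\hat a_{l'}\|=R$. By convexity of $J$, the constrained minimizers are then exactly the solutions of (3). ∎

**Proof of Theorem 2.** Now $\omega=0$ and $\tau(q)=q$. By (20), $D(1)\ge cM$ if $\gamma_l>1$, and $D(1)\le-cM$ if $\gamma_l<1$.

Consider a direction $h^{(i)}=a_l+\delta^{(i)}/\sqrt n$ that preserves the constraints of (4). At the true weights, $\sqrt n$ times the directional derivative of the objective is a sum of terms $d_l$, one per cluster. Each $d_l$ depends only on the restriction of $h$ to $\mathcal C_l$, is positively homogeneous, and satisfies
$$|d_l-L_l(a_l,\delta)|\le\sum_{i\in\mathcal C_l}b_i\|\delta^{(i)}\|.$$

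*(a)* Take $\delta$ centred, and suppose $h$ is nonzero on $\mathcal C_l$. If $a_l=0$, then (16) gives $d_l>0$. Otherwise scale $h$ so that $\|a_l\|=1$, and fix a large constant $C_0$. If $\mathrm{TV}_l(\delta)>C_0M$, then (16) again gives $d_l>0$. If not, Lemmas 2(i) and 3 give
$$d_l\ge H_l(a_l)-o(M)\ge D(1)-o(M)>0.$$
Every nonzero feasible direction therefore increases the convex objective.

*(b)* Lemma 3 provides $a$ with $\|a\|\le1$ and $H_l(a)\le-cM$. Lemma 2(ii) turns it into a feasible dire\ction supported on $\mathcal C_l$, with $d_l\le-cM/2$ and $\mathrm{TV}_l(\delta)=O(M)$.

*(c)* Choose a radius $r_0$ for which $\vartheta=\max_{\|v\|=r_0}\phi(v)/r_0$ is positive. By convexity, the directional derivative of $\phi$ at zero is at most $\vartheta\|\cdot\|$. Points of differentiability of $\phi$ are dense. So there is such a point $v\ne0$ with
$$\|\nabla\phi(v)\|\ge\phi(v)/\|v\|\ge(1-1/n)\vartheta.$$

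Choose true weight vectors whose difference, cluster $l$ minus the other, is $v$. Take the direction from part (b), constructed with $f_l=F_l\nabla\phi(v)/\|\nabla\phi(v)\|$. This choice does not affect $\gamma_l$. Along this direction, $\sqrt n$ times the derivative of the objective with penalty $\phi$ is at most
$$\|\nabla\phi(v)\|\,\big(d_l+O(1/n)\,\mathrm{TV}_l(\delta)\big)<0.\qquad∎$$

## B Proof of Corollary 1

**Assumptions.** We use two standard facts for $p_{\rm in}N/\log N\to\infty$. Whp, all degrees inside a cluster are $(1+o(1))p_{\rm in}N$. Also whp, the adjacency matrix of the cluster is within $o(p_{\rm in}N)$ of $p_{\rm in}\mathbf 1\mathbf 1^T$ in operator norm.

Scale the weights by the largest internal degree. The first inequality of (9) then holds with $\psi=1/3$. Chernoff bounds give $\max_ib_i=o(1)$ and $F_l=(\beta+o(1))N/\sqrt n$. This proves Assumption 2 and the scaling in Assumption 3.

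**The norm $\Phi_l$.** Let $t_{[i]}$ be the block of coordinates of $t$ that belong to node $i$, taken to be zero at nodes without data. Put
$$\Phi^{\circ}(t)=\sum_{\{i,j\}\in\mathcal E,\ i,j\in\mathcal C_l}A_{ij}\sqrt{\|t_{[i]}\|^2+\|t_{[j]}\|^2}.$$
Supporting each block on its own node in (6) gives $\Phi_l\le\frac N{N-1}\Phi^\circ$.

Conversely, a centred minimizer $\zeta$ in (6) satisfies
$$\|\zeta^{(i)}-\zeta^{(j)}\|\ge\sqrt{\|t_{[i]}\|^2+\|t_{[j]}\|^2}-\|\zeta^{(i)}_{[j]}\|-\|\zeta^{(j)}_{[i]}\|.$$
By Cauchy–Schwarz, $\sum_jA_{ij}\|\zeta^{(i)}_{[j]}\|=O((p_{\rm in}N)^{-1/2})\|\zeta^{(i)}\|$. Summing over the edges and using (14) yields $\Phi_l=(1+o(1))\Phi^\circ$, uniformly in $t$.

Next, truncate the entries of $t$ at a large constant and round them to a fine grid. For $\|t\|=O(\sqrt N)$, this changes $t$ by an arbitrarily small multiple of $N$ in $\ell_1$. The nodes then fall into finitely many classes, and the operator norm bound counts the edges between them. Hence, uniformly over $\|t\|=O(\sqrt N)$,
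$$\Phi_l(t)=\frac1N\sum_{i<j}\sqrt{\|t_{[i]}\|^2+\|t_{[j]}\|^2}+o(N). \tag{21}$$

**The case $\alpha=\infty$.** Here $\|z\|^2=O(N)=o(F_l^2)$ on $\Lambda_l$, so $\Gamma=(1+o(1))\Phi_l(g)/F_l$. By (21) and the law of large numbers,
$$\frac{\Phi_l(g)}N\to\rho(1-\rho)\,\mathbb E\chi_m+\frac{\rho^2}2\,\mathbb E\chi_{2m}.$$

**The case $\alpha<\infty$.** Duality gives
$$\Gamma^2=\max_{s\ge0}\Big\{\min_t\big[\|g-t\|^2+2s\,\Phi_l(t)\big]-s^2F_l^2\Big\}.$$
Whp the maximizing $s$ is bounded, and the minimizing $t$ has $\|t\|\le\|g\|$. So we may substitute (21).

The inner minimum is $O(s)$-Lipschitz in $g$ for the $\ell_1$ norm. We may therefore round $g$ to finitely many values, with an arbitrarily small error per node. By convexity and symmetry, some minimizer is then constant on training nodes with equal rounded blocks. Apply the law of large numbers and refine the rounding. The inner minimum divided by $N$ converges to the infimum in (12), uniformly for bounded $s$. Also $F_l^2/N\to\alpha\beta^2$.

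In both cases, $\Gamma^2/n$ converges in probability to the stated $\gamma$. Since $\Gamma$ has variance at most one, $M_l^{\rm eff}/n$ has the same limit. ∎
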